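\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Ree}{\operatorname{Re}}
\newcommand{\pair}{\mathcal{P}}
\newcommand{\bx}{\mathcal{K}}
\newcommand{\eps}{\epsilon}

\title{\bfseries On the Number and Position of Wide Coefficient Intervals\\ in Robust Strictly Positive Real Synthesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Hurwitz interval polynomial family is known to have a common strictly positive real (SPR) numerator of the same degree when every interior coefficient interval is wide, that is, has a small ratio of lower to upper endpoint. We ask which of these width conditions can be dropped at orders $n\ge9$. First, for every $2\le k\le n-7$ we construct a Hurwitz family without a common numerator in which the coefficients $k,k+1,k+4,k+5$ are fixed and all other interior intervals are as wide as one likes. Second, we prove that a common numerator exists whenever the wide intervals meet each of these quadruples and each block of four consecutive interior indices. The width threshold is an absolute constant, which we do not compute. Hence any three of the width conditions can be dropped, but not any four. It also suffices that every third interior interval be wide, whereas for $n\ge13$ every fourth does not suffice.
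\end{abstract}

\section{Introduction}\label{sec:intro}

Convergence proofs in adaptive control and identification often need one numerator $b(s)$ that makes $b/a$ strictly positive real (SPR) for every denominator $a$ in an uncertain family. When the coefficients of $a$ range over independent intervals, four vertex polynomials decide whether the family is stable~\cite{Kharitonov} and whether a given $b$ works~\cite{Anderson}. They do not tell us whether a suitable $b$ of the same degree exists.

For stable segments it always does~\cite{YuWangAckermann}. For interval families, Xu et al.~\cite{XuHigh} found stable counterexamples in every order $n\ge10$. The same authors then showed that stability suffices exactly for $n\le8$, and for monic families exactly for $n\le9$~\cite{XuSharp}. Xin and Pan~\cite{XinPan} found a ninth-order counterexample independently. From order nine on, an extra hypothesis is therefore needed. The one given in~\cite{XuHigh} is that all $n-1$ interior intervals $[l_j,u_j]$ satisfy $l_j/u_j\le10^{-5}$. This shows that a counterexample has at least one interior interval that is not wide. It gives no information about a family in which a single interior coefficient is known accurately.

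We investigate how far this hypothesis can be thinned, and obtain two results.
\begin{enumerate}[label=(\arabic*),leftmargin=2.2em,itemsep=2pt]
\item \emph{Four fixed coefficients defeat any width elsewhere (Theorem~\ref{thm:negative}).} For $n\ge9$ and $2\le k\le n-7$, synthesis can fail when the coefficients indexed by $Q_k=\{k,k+1,k+4,k+5\}$ are fixed, however wide the other interior intervals are required to be.
\item \emph{Synthesis from a sparse set of wide intervals (Theorem~\ref{thm:positive}).} For $n\ge9$, synthesis succeeds if the wide intervals meet every such $Q_k$ and every block of four consecutive interior indices. The other intervals are arbitrary. The threshold depends neither on the order nor on the stability margin.
\end{enumerate}
The lower bound on the number of non-wide interior intervals in a counterexample thus rises from one to four, and four is attained in every order $n\ge9$. Two thirds of the width conditions can be discarded, while at least $(n-8)/4$ must be kept (Corollary~\ref{cor:sharp}).

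The shape $Q_k$ comes from earlier examples. The order-ten box of~\cite{XuHigh} is narrow at $Q_2$, and its other interior ratios are about $10^{-6}$ or smaller. The ninth-order boxes of~\cite[Theorem~2.4]{XuSharp} may be fixed at $Q_2$. Those papers reach higher orders by adjoining narrow or fixed coefficients. Theorem~\ref{thm:negative} adds arbitrary position and arbitrary width, with a proof that can be checked by hand. Theorem~\ref{thm:positive} is the main result. Its proof borrows the frequency bands, the ratios $A_i,B_i$ and the use of Brouwer's theorem from~\cite{XuHigh}. The bandwise convexity argument used there requires well-separated frequency scales, and in our setting three consecutive zeros of the even and odd parts can coalesce. We replace it by an exact criterion that involves only six nearby zeros.

Section~\ref{sec:problem} states the results and introduces root coordinates. Section~\ref{sec:negative} builds the counterexamples, Section~\ref{sec:positive} proves the existence theorem, and Section~\ref{sec:conclusion} lists what remains undecided.

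\section{Problem Formulation and Main Results}\label{sec:problem}

\subsection{Sufficient Index Sets}

Consider the box
\[
\bx=\Bigl\{a(s)=\sum_{j=0}^n a_js^j:\ l_j\le a_j\le u_j\Bigr\},\qquad 0<l_j\le u_j,\qquad \xi_j\coloneqq l_j/u_j .
\]
It is \emph{Hurwitz} if all roots of all its members have negative real part. A \emph{common SPR numerator} is a real polynomial $b$ of exact degree $n$ with $\Ree[b(\ii\omega)/a(\ii\omega)]>0$ for all $a\in\bx$ and $\omega\in\R$.

The indices $1,\dots,n-1$ are \emph{interior}. A set $W$ of interior indices is \emph{sufficient} if, for some $\eps>0$, every Hurwitz box of order $n$ with $\xi_j\le\eps$ for all $j\in W$ has a common SPR numerator. By~\cite{XuHigh}, the set of all interior indices is sufficient.

\begin{theorem}[Counterexamples with four fixed interior coefficients]\label{thm:negative}
Let $n\ge9$, $2\le k\le n-7$ and $\eps>0$. There is a Hurwitz box with rational endpoints, with $\xi_j=1$ for $j\in Q_k=\{k,k+1,k+4,k+5\}$ and $\xi_j\le\eps$ for every other interior $j$, such that every nonzero real $b$ of degree at most $n$ has $\Ree[b(\ii\omega)/a(\ii\omega)]<0$ for some $a\in\bx$ and $\omega>0$. If $k\le n-8$, the box can be taken monic.
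\end{theorem}

\begin{theorem}[Synthesis from sparse width conditions]\label{thm:positive}
There is an absolute constant $\eps_0>0$ with the following property. Let $n\ge9$, and let $W$ be a set of interior indices that meets
\begin{enumerate}[label=(H\arabic*),leftmargin=3em,itemsep=1pt]
\item every $Q_k$ with $2\le k\le n-7$, and
\item every set of four consecutive interior indices.
\end{enumerate}
Then every Hurwitz box of order $n$ with $\xi_j\le\eps_0$ for all $j\in W$ has a common SPR numerator.
\end{theorem}

\begin{corollary}[Limits of the width hypothesis]\label{cor:sharp}
Let $n\ge9$.
\begin{enumerate}[label=(\roman*),leftmargin=2.4em,itemsep=1pt]
\item A Hurwitz box without a common SPR numerator has $\xi_j>\eps_0$ for at least four interior $j$. Four cannot be replaced by five, whatever positive threshold is used.
\item The interior indices in one residue class modulo $d$ form a sufficient set if $d\le3$. They do not if $d\ge4$ and $n\ge13$.
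\item A set satisfying (H2) is sufficient if and only if it satisfies (H1).
\item The least size of a sufficient set lies between $(n-8)/4$ and $(n-1)/3$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:negative}, every sufficient set satisfies (H1). Statements (i) and (iii) now follow from the two theorems.

For $d\le3$, each $Q_k$ and each block of four consecutive integers contains all residues modulo $d$. For $d\ge4$, the integers $k$ for which $Q_k$ meets the class of $c$ form the set $\{c-5,c-4,c-1,c\}+d\mathbb Z$. This set contains no five consecutive integers, so (H1) fails for some $k\in\{2,\dots,6\}$. This proves (ii).

For (iv), an index lies in at most four of the $n-8$ sets $Q_k$, and the interior multiples of three are sufficient.
\end{proof}

\begin{remark}[Why the two theorems fit together]
Between the ranges of the $i$th and $(i+1)$th zeros of the even and odd parts lies a frequency gap. A numerator splits the endpoint ratio of this gap into two factors $A_i$ and $B_i$, as in~\eqref{eq:ABid} below. Fixed coefficients at $i-2,i-1$ can force a lower bound on $B_i$, and fixed coefficients at $i+2,i+3$ can force one on $A_i$. A long gap cannot satisfy both demands. Condition (H1) says that no gap receives both.
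\end{remark}

\subsection{Root Coordinates}

For $t>0$ and $0\le j\le n$, put $R_j(a;t)=\sum_m a_{j+2m}(-t)^m$, summed over all integers $m$ with $0\le j+2m\le n$. Then $a(\ii\omega)=R_0+\ii\omega R_1$ at $t=\omega^2$, and $R_j=-tR_{j+2}$. Hence, for each $0\le i<n$,
\begin{equation}\label{eq:pairing}
\pair_{a,b}(t)\coloneqq\Ree\bigl[b(\ii\omega)\overline{a(\ii\omega)}\bigr]
=t^i\bigl[R_i(a;t)R_i(b;t)+t\,R_{i+1}(a;t)R_{i+1}(b;t)\bigr].
\end{equation}

We use the Hermite--Biehler theorem~\cite{Holtz} in the following form. A real polynomial $a$ of degree $n$ with $a_0>0$ is Hurwitz if and only if $a_1>0$ and $R_0R_1$ has $n-1$ simple positive zeros $r_1(a)<\dots<r_{n-1}(a)$, belonging alternately to $R_0$ and $R_1$, starting with $R_0$. In that case the phase of $a(\ii\sqrt t)$ increases and equals $j\pi/2$ at $t=r_j$. Moreover,
\begin{equation}\label{eq:product}
R_j(a;t)=\kappa_j(a)\prod_{\substack{m<j\\ j-m\text{ odd}}}\Bigl(1-\frac{r_m}{t}\Bigr)\prod_{\substack{m>j\\ m-j\text{ odd}}}\Bigl(1-\frac{t}{r_m}\Bigr),
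\qquad \kappa_j>0,\qquad r_j=\frac{\kappa_{j-1}}{\kappa_{j+1}} .
\end{equation}
Conversely, any positive $\kappa_0,\dots,\kappa_n$ with strictly increasing ratios $\kappa_{j-1}/\kappa_{j+1}$ arise from a Hurwitz polynomial of degree $n$. Comparing constant terms in~\eqref{eq:product} gives, with the same index ranges,
\begin{equation}\label{eq:constant}
\kappa_j\le a_j\le\kappa_j\exp\Bigl(\sum_{m<j}r_m\cdot\sum_{m>j}r_m^{-1}\Bigr).
\end{equation}

Now let $\bx$ be Hurwitz. Let $a^{(i)}$ be the vertex with $a_j=l_j$ for $j\equiv i,i+1\pmod4$ and $a_j=u_j$ otherwise. It minimizes both $R_i$ and $R_{i+1}$ over $\bx$ at every $t>0$. Define
\begin{gather*}
p_j=r_j(a^{(j-1)}),\qquad q_j=r_j(a^{(j)}),\\
\lambda_j=\kappa_j(a^{(j-1)})=\kappa_j(a^{(j)}),\qquad
\mu_j=\kappa_j(a^{(j+1)})=\kappa_j(a^{(j+2)}),\qquad \eta_j=\lambda_j/\mu_j .
\end{gather*}
Then $p_j=\lambda_{j-1}/\mu_{j+1}$ and $q_j=\mu_{j-1}/\lambda_{j+1}$. The zeros of $a^{(i)}$ with indices $i-1,\dots,i+2$ are $q_{i-1}<q_i<p_{i+1}<p_{i+2}$. We call $[q_i,p_{i+1}]$ \emph{gap} $i$, for $1\le i\le n-2$.

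\begin{lemma}[Root intervals]\label{lem:roots}
For $1\le j<n$ and $a\in\bx$ we have $p_j\le r_j(a)\le q_j$, and $p_j/q_j\le\xi_{j-1}\xi_{j+1}$.
\end{lemma}

\begin{proof}
By~\eqref{eq:product}, $0<r_jR_{j+1}'(r_j)\le\kappa_{j+1}$. Implicit differentiation gives $\partial r_j/\partial a_{j+1+2m}=-(-r_j)^m/R_{j+1}'(r_j)$. So $r_j$ is monotone in each coefficient, with its minimum at $a^{(j-1)}$ and its maximum at $a^{(j)}$. By~\eqref{eq:constant}, the derivative of $\log r_j$ is at most $-1$ with respect to $\log a_{j+1}$, and at least $1$ with respect to $\log a_{j-1}$. Integration gives the ratio bound.
\end{proof}

For a Hurwitz polynomial $b$ of degree $n$ with $b_0>0$, write $\beta_j=\kappa_j(b)$ and $t_j=r_j(b)=\beta_{j-1}/\beta_{j+1}$, and set
\[
A_i=\frac{\mu_{i+2}\beta_i}{\lambda_{i+1}\beta_{i+1}}\quad(0\le i\le n-2),\qquad
B_i=\frac{\mu_{i-1}\beta_{i+1}}{\lambda_i\beta_i}\quad(1\le i\le n-1).
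\]
For $1\le i\le n-2$, substitution yields
\begin{equation}\label{eq:ABid}
A_iB_i=\frac{q_i}{p_{i+1}},\qquad \frac{t_i}{q_i}=\frac{\eta_{i+1}A_{i-1}}{B_i},\qquad \frac{q_i}{t_{i+1}}=\eta_iB_iB_{i+1}.
\end{equation}
The \emph{reversal} $a(s)\mapsto s^na(1/s)$ preserves the synthesis problem. It exchanges $j$ with $n-j$, $t$ with $1/t$, and $A_i$ with $B_{n-1-i}$.

\section{Counterexamples with Four Fixed Interior Coefficients}\label{sec:negative}

Fix $n$ and $k$, and let $\delta>0$ be a small rational number. Put $\xi_j=1$ for $j\in Q_k$, and also for $j=n$ if $k\le n-8$. Put $\xi_j=\delta^2$ for all other $j$. Then $\xi_{j-1}\xi_{j+1}\le\delta^2$ for $1\le j<n$. Using an endpoint recursion of the kind in~\cite[Appendix~A]{XuHigh}, define a box $\bx_\delta$ by $u_0=u_1=u_2=1$, $l_j=\xi_ju_j$ and
\[
u_{i+2}=\frac{l_il_{i+1}}{D_iu_{i-1}}\quad(1\le i\le n-2),\qquad D_{k+2}=441,\qquad D_i=1+\delta\quad(i\ne k+2).
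\]
All asymptotics in this section are for $\delta\to0$ with $n$ fixed.

\subsection{Stability of the Family}

\begin{lemma}\label{lem:stable}
For small $\delta$ the box $\bx_\delta$ is Hurwitz, $\eta_j=\xi_j(1+O(\delta^2))$, and $p_{i+1}/q_i=D_i(1+O(\delta^2))$.
\end{lemma}

\begin{proof}
For $a\in\bx_\delta$ put $s_j=a_{j-1}/a_{j+1}$. Then
\[
\frac{s_{j+1}}{s_j}\ge D_j\ge1+\delta,\qquad \frac{s_j}{s_{j+2}}\le\frac{\xi_j\xi_{j+2}}{D_jD_{j+1}}\le\delta^2 .
\]
The second bound gives $R_{j+1}(a;s_jv)/a_{j+1}=1-1/v+O(\delta^2)$ for $v\in[\frac12,2]$, uniformly in $a$. So $R_{j+1}$ vanishes at a point $s_j(1+O(\delta^2))$. By the first bound these $n-1$ points increase with $j$, and $a$ is Hurwitz. Now~\eqref{eq:constant} gives $\kappa_j(a)=a_j(1+O(\delta^2))$, which implies both estimates.
\end{proof}

\subsection{A One-Sided Bound and Proof of Theorem~\ref{thm:negative}}

\begin{lemma}[Demand of a fixed pair]\label{lem:demand}
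If $\bx_\delta$ has a common SPR numerator $b$ along a sequence $\delta\to0$, then $\limsup 1/B_{k+2}\le41/2$ along that sequence.
\end{lemma}

\begin{proof}
By the minimum principle, $\Ree(b/a)>0$ on the closed right half-plane. So $b$ is Hurwitz and $b_0>0$. Its phase differs from that of every $a\in\bx_\delta$ by less than $\pi/2$. Hence
\begin{equation}\label{eq:loc}
q_{j-1}<t_j<p_{j+1}
\end{equation}
whenever these numbers are defined.

Subtract $k-2$ from all indices, so that $Q_k$ becomes $\{2,3,6,7\}$. Then $\eta_1,\eta_4\to0$ and $\eta_2,\eta_3\to1$. Define positive $Z_0,\dots,Z_5$ with sum $1$ by
\[
Z_0/Z_1=A_0,\qquad Z_{i+1}/Z_i=B_i\quad(1\le i\le4).
\]
By~\eqref{eq:ABid} and Lemma~\ref{lem:stable}, $A_i=(1+o(1))Z_i/Z_{i+1}$ for $i=1,2$. Pass to any subsequence on which the $Z_i$ converge. It suffices to show that the limits, denoted by the same letters, satisfy $Z_5>0$ and $Z_4\le\frac{41}2Z_5$.

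\emph{Step 1: Tests near gaps $1,2,3$.} Fix $v>0$ and put $t=vq_i$, where $i\in\{1,2,3\}$. By Lemma~\ref{lem:roots} and~\eqref{eq:loc}, the zeros of $a$ and $b$ with index below $i$ are at most $p_i\le\delta^2q_i$. Those with index above $i+1$ are at least $q_{i+1}\ge q_i/\delta^2$. Their factors in~\eqref{eq:product} tend to $1$. Multiply $\pair_{a^{(i)},b}(t)>0$ by $Z_i/(t^i\lambda_i\beta_i)$ and use~\eqref{eq:ABid}. In the limit, with the limiting values of the $\eta_j$,
\[
(1-v)(Z_i-\eta_iZ_{i+2}v)+(v-1)(Z_{i+1}-\eta_{i+1}Z_{i-1}/v)\ge0\qquad(v>0).
\]
The cofactor of $v-1$ must vanish at $v=1$. For $i=1,2,3$ this gives
\begin{equation}\label{eq:Zeq}
Z_2=Z_0+Z_1,\qquad Z_3+Z_4=Z_1+Z_2,\qquad Z_3-Z_4=Z_5 .
\end{equation}

\emph{Step 2: The vertex $a^{(3)}$ at $t=4q_2$.} This vertex has the same $R_3$ as $a^{(2)}$, while $R_2(a^{(3)};t)=\mu_2(1+o(1))=\lambda_2(1+o(1))$. The computation of Step~1 gives $(Z_2-4Z_4)+3(Z_3-Z_1/4)\ge0$. By~\eqref{eq:Zeq} this is
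\begin{equation}\label{eq:Zineq}
14Z_5\ge3Z_1-2Z_0 .
\end{equation}

\emph{Step 3: The vertex $a^{(0)}$ at $t=\sqrt{p_1q_1}$.} Here all factors in~\eqref{eq:product} tend to $1$, except those of index $1$. Up to factors $1+o(1)$, the four terms of~\eqref{eq:pairing} are
\[
R_0(a^{(0)})=-\mu_2t,\qquad R_1(a^{(0)})=\lambda_1,\qquad R_0(b)=\beta_0-\beta_2t,\qquad R_1(b)=\beta_1 .
\]
Positivity gives $A_0-B_1t/(\eta_2q_1)\le1+o(1)$. Multiplying by $Z_1$ and using $t/q_1\to0$, we get $Z_0\le Z_1$ in the limit.

Now~\eqref{eq:Zineq} gives $Z_0\le Z_1\le14Z_5$, and~\eqref{eq:Zeq} gives $2Z_4=Z_0+2Z_1-Z_5\le41Z_5$. If $Z_5$ were zero, all six limits would vanish, although their sum is $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:negative}]
Suppose that common SPR numerators exist along a sequence $\delta\to0$. The proof of Lemma~\ref{lem:demand} applies equally to the reversed boxes and gives $\limsup1/A_{k+2}\le41/2$. But $1/(A_{k+2}B_{k+2})\to441>(41/2)^2$, by~\eqref{eq:ABid} and Lemma~\ref{lem:stable}. So for all small $\delta$ the box $\bx_\delta$ has no common SPR numerator. Fix such a $\delta$ with $\delta^2\le\eps$.

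To obtain a strictly negative value we use~\cite[Lemma~2.5]{XuSharp}, which states the following. Suppose that a Hurwitz box of order $n\ge2$ has a nondegenerate interval of each parity, and that a nonzero real $b$ of degree at most $n$ has $\pair_{a,b}\ge0$ on $[0,\infty)$ for all its members. Then shrinking every nondegenerate interval strictly into its interior produces a box with a common SPR numerator.

Enlarge each nondegenerate interval of $\bx_\delta$ slightly at both ends, keeping the box rational and Hurwitz. By the cited lemma, the enlarged box admits no such $b$. If $k\le n-8$, division by $u_n$ makes it monic.
\end{proof}

\section{Synthesis from a Sparse Set of Wide Intervals}\label{sec:positive}

In this section $n\ge9$, the set $W$ satisfies (H1) and (H2), and $\bx$ is a Hurwitz box with $\xi_j\le\eps$ for $j\in W$. All implied constants are absolute, and $\eps$ is smaller than a suitable absolute constant. We choose a node in each gap and make the two terms of~\eqref{eq:pairing} balance at that node. We then check positivity between consecutive zeros $t_i,t_{i+1}$ of the numerator.

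\subsection{Runs and Scale Separation}

Let $N$ be the set of interior indices outside $W$. A \emph{run} is a maximal set of consecutive integers in $N$. By (H2), it is a singleton, a pair or a triple. A run is \emph{inner} if it contains neither $1$ nor $n-1$. It is \emph{active} if it is a triple or an inner pair. Condition (H1) has two consequences:
\begin{enumerate}[label=(F\arabic*),leftmargin=3em,itemsep=1pt]
\item two active runs are never separated by exactly two indices;
\item an inner triple and an active run are never separated by exactly one index.
\end{enumerate}
Indeed, either arrangement would contain a set $Q_k\subseteq\{2,\dots,n-2\}$.

Call $j$ a \emph{center} if $j-1,j+1\in N$. A center is either the middle of a triple or an element of $W$, and in the latter case we call it a \emph{separator}. By (H2), no two centers are consecutive. By Lemma~\ref{lem:roots},
\begin{equation}\label{eq:sep}
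p_j/q_j\le\eps\qquad\text{if $2\le j\le n-2$ and $j$ is not a center.}
\end{equation}
A center $j$ groups gaps $j-1$ and $j$ into a \emph{block}. All other gaps are \emph{single}.

\begin{lemma}\label{lem:eta}
For interior $j$ we have $\eta_j\le(1+O(\eps))\xi_j$. In particular $\eta_j\le1+O(\eps)$, and $\eta_j=O(\eps)$ for $j\in W$.
\end{lemma}

\begin{proof}
For $2\le j\le n-2$, Lemma~\ref{lem:roots} and (H2) give
\[
p_{j-1}/q_{j+1}\le\xi_{j-2}\xi_{j-1}\xi_j^2\xi_{j+1}\xi_{j+2}\le\eps .
\]
Hence $r_m(a)/r_{m+4}(a)\le\eps$ for all $a\in\bx$. Apply~\eqref{eq:constant} to $a^{(j+1)}$, which has $r_{j-1}=p_{j-1}$ and $r_{j+1}=q_{j+1}$. This gives $u_j/\mu_j\le\exp(4\eps/(1-\eps)^2)$. For $j=1$ or $n-1$, one of the sums in~\eqref{eq:constant} is empty and $u_j=\mu_j$. Finally, $\lambda_j\le l_j$.
\end{proof}

\subsection{Balanced Numerators and a Positivity Criterion}

Take nodes $w_i\in[q_i,p_{i+1}]$ for $1\le i\le n-2$. Put $\theta_i=q_i/w_i$ and $\phi_i=w_i/p_{i+1}$, and also $\phi_0=\theta_{n-1}=1$. Positive numbers $x_0,\dots,x_{n-1}$ determine $\beta_0,\dots,\beta_n$, up to a common factor, through
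\[
A_i=\phi_i/x_i\quad(0\le i\le n-2),\qquad B_i=\theta_ix_i\quad(1\le i\le n-1).
\]
For $1\le i\le n-2$, both equations say that $x_i=w_i\lambda_{i+1}\beta_{i+1}/(\lambda_i\beta_i)$. With $t_j=\beta_{j-1}/\beta_{j+1}$, the identities~\eqref{eq:ABid} give
\begin{equation}\label{eq:yz}
y_i\coloneqq\frac{t_i}{w_i}=\frac{\eta_{i+1}A_{i-1}}{x_i},\qquad
z_i\coloneqq\frac{w_i}{t_{i+1}}=\eta_iB_{i+1}x_i,\qquad
\nu_i\coloneqq y_iz_i=\eta_i\eta_{i+1}A_{i-1}B_{i+1}.
\end{equation}
For $2\le j\le n-2$, put
\[
\alpha_j=\eta_{j+1}\phi_{j-1},\qquad \gamma_j=\eta_{j-1}\theta_j,\qquad \rho_j=w_{j-1}/w_j=\alpha_j\gamma_j .
\]
Then $y_j=\alpha_j/(x_{j-1}x_j)$ and $z_{j-1}=\gamma_jx_{j-1}x_j$.

Write $r_m=r_m(a^{(i)})$, omit all factors whose index lies outside $1,\dots,n-1$, and define
\begin{align*}
\Lambda_i(t)&=\frac{1-t_i/t}{(1-q_{i-1}/t)(1-t_{i-1}/t)},&
L_i(t)&=\Lambda_i(t)\prod_{m\le i-2}\Bigl[\Bigl(1-\frac{t_m}t\Bigr)\Bigl(1-\frac{r_m}t\Bigr)\Bigr]^{(-1)^{i-m}},\\
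\Gamma_i(t)&=\frac{1-t/t_{i+1}}{(1-t/p_{i+2})(1-t/t_{i+2})},&
M_i(t)&=\Gamma_i(t)\prod_{m\ge i+3}\Bigl[\Bigl(1-\frac t{t_m}\Bigr)\Bigl(1-\frac t{r_m}\Bigr)\Bigr]^{(-1)^{m-i-1}}.
\end{align*}
Reversal sends gap $i$ to gap $n-1-i$ and inverts $w_i$ and $x_i$. It exchanges $\theta$ with $\phi$, $y$ with $z$, and $\Lambda$ with $\Gamma$.

We call the data \emph{balanced} if, for all $1\le i\le n-2$,
\begin{equation}\label{eq:balance}
y_i<1,\qquad z_i<1,\qquad x_iL_i(w_i)=M_i(w_i).
\end{equation}
Then $t_1<w_1<t_2<\dots<w_{n-2}<t_{n-1}$, so the $\beta_j$ define a Hurwitz polynomial $b$ of degree $n$. Put $t_0=0$ and $t_n=\infty$, and let \emph{band} $i$ consist of the finite $t\in[t_i,t_{i+1}]$.

\begin{lemma}[Positivity criterion]\label{lem:criterion}
Let the data be balanced. For $1\le i\le n-2$, each of the following conditions implies that $\pair_{a,b}>0$ on band $i$ for all $a\in\bx$:
\begin{enumerate}[label=(\alph*),leftmargin=2.4em,itemsep=1pt]
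\item $\Lambda_i(w_i)\le1$ and $\Gamma_i(w_i)\le1$;
\item $i\ge2$ and $1-\Gamma_i(w_i)\ge\nu_{i-1}z_{i-1}$;
\item $i\le n-3$ and $1-\Lambda_i(w_i)\ge\nu_{i+1}y_{i+1}$.
\end{enumerate}
The same conclusion holds on band $0$ if
\begin{equation}\label{eq:band0}
(A_0\le1\ \text{ and }\ y_1+\nu_1\le1)\qquad\text{or}\qquad 1-A_0\ge\nu_1y_1,
\end{equation}
and on band $n-1$ under the reversed condition. Finally, $\Lambda_1(w_1)\le1$, and for $2\le i\le n-2$,
\begin{equation}\label{eq:regular}
1-z_{i-1}\ge\nu_{i-1}(1-\rho_i)\quad\Longrightarrow\quad\Lambda_i(w_i)\le1 .
\end{equation}
\end{lemma}

\begin{proof}
On band $i$, both $R_i(b;t)$ and $R_{i+1}(b;t)$ are nonnegative. So it is enough to treat $a=a^{(i)}$.

\emph{Step 1: Reduction to six zeros.} Let $1\le i\le n-2$ and $v=t/w_i$. By~\eqref{eq:pairing} and~\eqref{eq:product}, on the band $\pair_{a,b}$ is a positive function times
\[
(1-\phi_iv)M_i+x_i(v-\theta_i)L_i=(v-1)(x_iL_i-M_i)+(1-\phi_i)vM_i+(1-\theta_i)x_iL_i .
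\]
The left side is positive at both ends of the band, since $L_i(t_i)=0$ and $M_i(t_{i+1})=0$. In the open band $L_i,M_i>0$, and the last two terms have a positive sum because $\theta_i\phi_i<1$. It therefore suffices to show that $(v-1)(x_iL_i-M_i)\ge0$ in the open band.

The logarithmic derivative of $L_i/\Lambda_i$, multiplied by $t$, is
\[
\sum_{m\le i-2}(-1)^{i-m}\Bigl(\frac{t_m}{t-t_m}+\frac{r_m}{t-r_m}\Bigr).
\]
This is nonnegative, because the terms alternate in sign and decrease in size from $m=i-2$ downward. Likewise $M_i/\Gamma_i$ is nonincreasing. By~\eqref{eq:balance}, it remains to prove that
\begin{equation}\label{eq:cross}
(v-1)\Bigl(\frac{\Gamma_i(t)}{\Lambda_i(t)}-\frac{\Gamma_i(w_i)}{\Lambda_i(w_i)}\Bigr)\le0 .
\end{equation}

\emph{Step 2: Two identities.} For $0\le d,\hat d<1$, let $H(\tau)=(1-\tau)/[(1-d\tau)(1-\hat d\tau)]$. For $0<\tau<1$,
\begin{equation}\label{eq:H}
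\frac{1-H(\tau)}{\tau}=\frac{1-d-\hat d+d\hat d\tau}{(1-d\tau)(1-\hat d\tau)},\qquad
\frac1{H(\tau)(1-d\hat d\tau)}=1+\frac{(1-d)(1-\hat d)\tau}{(1-\tau)(1-d\hat d\tau)} .
\end{equation}
In the first identity the numerator is nondecreasing, and the denominator is positive and nonincreasing. So if $c=1-H(\tau_0)\ge0$, then
\begin{equation}\label{eq:chord}
H(\tau)\ge1-c\tau/\tau_0\quad(\tau\le\tau_0),\qquad H(\tau)\le1-c\tau/\tau_0\quad(\tau\ge\tau_0).
\end{equation}
We have $\Lambda_i(t)=H(t_i/t)$ with $d=q_{i-1}/t_i\le z_{i-1}$ and $\hat d=\nu_{i-1}$, where $d=\hat d=0$ if $i=1$. Similarly $\Gamma_i(t)=H(t/t_{i+1})$ with $d\le y_{i+1}$ and $\hat d=\nu_{i+1}$, where $d=\hat d=0$ if $i=n-2$. The numerator in the first identity decreases with $d$. Evaluating it at $d=z_{i-1}$ and $\tau=y_i$ proves~\eqref{eq:regular}.

\emph{Step 3: Interior bands.} Under (a), applying~\eqref{eq:chord} to both $\Lambda_i$ and $\Gamma_i$ gives~\eqref{eq:cross}.

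Under (b), put $c=1-\Gamma_i(w_i)$ and let $d,\hat d$ be the parameters of $\Lambda_i$, so that $c\ge d\hat d$. The function $\psi(v)=(1-cv)(1-d\hat dy_i/v)$ is concave, and $\psi(y_i)-\psi(1)=(c-d\hat d)(1-y_i)\ge0$. Hence $\psi\ge\psi(1)$ on $[y_i,1]$ and $\psi\le\psi(1)$ on $[1,\infty)$. By~\eqref{eq:chord}, the function $\Gamma_i(t)(1-d\hat dy_i/v)$ satisfies the same two inequalities on the band, and it equals $\psi(1)$ at $v=1$. By the second identity in~\eqref{eq:H}, $\Gamma_i/\Lambda_i$ is this function times a positive decreasing function of $t$. This proves~\eqref{eq:cross}. Case (c) follows by reversal.

\emph{Step 4: End bands.} On band $0$, $\pair_{a,b}$ is a positive function times
\[
\lambda_0\beta_0M_0(t)+\lambda_1\beta_1t\,\bigl(1-A_0M_0(t)\bigr).
\]
This is positive if $A_0M_0\le1$, and $0\le M_0\le\Gamma_0$ as in Step~1. By~\eqref{eq:H}, we have $\Gamma_0\le1$ if $y_1+\nu_1\le1$, and $\Gamma_0\le1/(1-\nu_1y_1)$ in all cases. So~\eqref{eq:band0} suffices. Band $n-1$ follows by reversal.
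\end{proof}

\subsection{Choice of the Nodes}\label{subsec:nodes}

For a center $j$ with $w_{j-1}<w_j$, put
\[
F_j=\frac{1-w_{j-1}/p_{j+1}}{1-\rho_j}\ge1,\qquad \hat F_j=\frac{1-q_{j-1}/w_j}{1-\rho_j}\ge1 .
\]

\begin{lemma}[Nodes at a separator]\label{lem:separator}
At a separator $j$, one can choose $w_{j-1}<w_j$ with $F_j,\hat F_j\le3$ so as to satisfy any prescribed one of the following conditions:
\begin{enumerate}[label=(S\arabic*),leftmargin=3em,itemsep=1pt]
\item $\theta_{j-1}=1$ and $F_j+\gamma_j\hat F_j=1+\eta_{j-1}$;
\item $\phi_j=1$ and $\hat F_j+\alpha_jF_j=1+\eta_{j+1}$;
\item $F_j+\gamma_j\hat F_j\ge1+\eta_{j-1}$ and $\hat F_j+\alpha_jF_j\ge1+\eta_{j+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (S1), take $w_{j-1}=q_{j-1}$, so that $\hat F_j=1$. The quantity $F_j+\gamma_j$ is less than $1+\eta_{j-1}$ at $w_j=p_{j+1}$, and at least $1+\eta_{j-1}$ at $w_j=q_j$. Choose $w_j$ where equality holds. Then $F_j\le3$. Condition (S2) is the reversed case.

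For (S3), move $(w_{j-1},w_j)$ linearly from $(q_{j-1},p_{j+1})$ to $(p_j,q_j)$. Both inequalities fail at the start. If $p_j<q_j$, both hold at the end. If $p_j=q_j$, then $F_j,\hat F_j\to\infty$ and both hold before the end. Stop at the first point where both hold. One of them is then an equality, say the first, so that $F_j\le2+O(\eps)$ and $\gamma_j\hat F_j\le\eta_{j-1}$. If $\rho_j\le\frac12$, then $\hat F_j\le2$. Otherwise $\gamma_j=\rho_j/\alpha_j\ge\frac12-O(\eps)$, and $\hat F_j\le2+O(\eps)$.
\end{proof}

We fix the nodes as follows.
\begin{itemize}[leftmargin=1.8em,itemsep=1pt]
\item At the middle $j$ of a triple, take $w_{j-1}=q_{j-1}$ and $w_j=p_{j+1}$. Then $F_j=\hat F_j=1$.
\item At a separator $j$, use (S1) if an inner triple ends at $j-1$, (S2) if one starts at $j+1$, and (S3) otherwise. In the first two cases, (F2) shows that the run on the other side is not active.
\item In a single gap $i$, take $w_i=q_i$ if an active run ends at $i$ or $i-1$. Take $w_i=p_{i+1}$ if an active run starts at $i+1$ or $i+2$. Otherwise choose $w_i$ freely. The two prescriptions never conflict, by (F1) and because neither $i$ nor $i+1$ is a center.
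\end{itemize}
The end value $x_0=1/A_0$ is defined as a continuous function of $x_1,\dots,x_{n-2}$ by
\begin{equation}\label{eq:A0}
A_0=\begin{cases}
1,&1\in W,\\
\min\{1,(1+\eta_3)B_3\}/(1+\eta_1),&\{1,2,3\}\subseteq N,\\
\eps,&\text{otherwise.}
\end{cases}
\end{equation}
The end value $x_{n-1}=B_{n-1}$ is defined by the reversed rule.

\subsection{Solution of the Balance Equations}

\begin{proposition}\label{prop:balance}
There is $(x_1,\dots,x_{n-2})\in[\frac1{100},100]^{n-2}$ for which the data are balanced and the following hold, with $c_0=1/60$.
\begin{enumerate}[label=(\roman*),leftmargin=2.4em,itemsep=1pt]
\item For $2\le j\le n-2$, both $1-z_{j-1}$ and $1-y_j$ are at least $c_0(1-\rho_j)$. Also $y_1,z_{n-2}\le\frac45$.
\item For every active run $\{g,\dots,h\}$, both $(1+\eta_g)/x_{g-1}$ and $(1+\eta_h)x_h$ are at most $1+O(\eps)$.
\item For every triple with middle $j$, we have $y_{j-1},z_j\le\frac34+O(\eps)$ and
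\[
(1+\eta_{j-1})A_{j-2}=(1+O(\eps))(1+\eta_{j+1})B_{j+1}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: The equations.} On the whole cube, $A_i,B_i,y_i,z_i=O(1)$. Moreover $y_i=O(\eps)$ if $i+1\in W$, and $z_i=O(\eps)$ if $i\in W$.

For $m<i$, both $t_m/w_i$ and $r_m/w_i$ are $O(w_m/w_i)$. By~\eqref{eq:sep}, $\rho_j\le\eps$ unless $j$ is a center, and no two centers are consecutive. So $\sum_{m\le i-2}w_m/w_i=O(\eps)$, uniformly in $n$. With the reversed estimate, this shows that
\begin{equation}\label{eq:far}
\text{the products $L_i/\Lambda_i$ and $M_i/\Gamma_i$ equal $1+O(\eps)$ at $t=w_i$.}
\end{equation}
The denominator of $\Lambda_i(w_i)$ is also $1+O(\eps)$ unless $i$ is a center. The same holds for that of $\Gamma_i(w_i)$ unless $i+1$ is a center. Collect all these factors into one function $e_i=1+O(\eps)$, which is continuous on the cube.

In a single gap, the equation in~\eqref{eq:balance} becomes $x_i(1-y_i)=e_i(1-z_i)$, that is,
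\begin{equation}\label{eq:single}
x_i=\frac{e_i+\eta_{i+1}A_{i-1}}{1+e_i\eta_iB_{i+1}} .
\end{equation}
For a block with center $j$, write $X=1/x_{j-1}$ and $\hat X=x_j$, and drop the subscript $j$ from $\alpha,\gamma,\rho,F,\hat F$. After clearing denominators, the two equations of the block are
\begin{equation}\label{eq:blockraw}
X(1-z_{j-1})=(1-\rho)f,\qquad \hat X(1-y_j)=(1-\rho)\hat f,
\end{equation}
where
\begin{equation}\label{eq:f}
f=e_{j-1}^{-1}F(1-y_{j-1})(1-\rho z_j),\qquad \hat f=e_j\hat F(1-z_j)(1-\rho y_{j-1}).
\end{equation}
The left sides in~\eqref{eq:blockraw} equal $X-\gamma\hat X$ and $\hat X-\alpha X$. Since $\alpha\gamma=\rho<1$, the equations are equivalent to
\begin{equation}\label{eq:block}
X=f+\gamma\hat f,\qquad \hat X=\hat f+\alpha f .
\end{equation}
The factor $1-\rho$, which can be arbitrarily small, has cancelled.

Replace the four parenthesized factors in~\eqref{eq:f} by their positive parts, and truncate the right sides of~\eqref{eq:single} and~\eqref{eq:block} to $[\frac1{100},100]$. These right sides then define a continuous self-map of the cube. By Brouwer's theorem it has a fixed point. We go through the gaps by type and show that these modifications have no effect at that point.

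\emph{Step 2: Gaps $i$ with $i\in W$ or $i+1\in W$.} If $i,i+1\in W$, the gap is single and $x_i=1+O(\eps)$. At a separator $j$ we have $y_{j-1},z_j=O(\eps)$. So $f=F+O(\eps)$ and $\hat f=\hat F+O(\eps)$, and
\[
1/x_{j-1}=F+\gamma\hat F+O(\eps),\qquad x_j=\hat F+\alpha F+O(\eps).
\]
Both values lie in $[1-O(\eps),7]$.

Suppose next that a run ends at $h\le n-2$ and that $h+1$ is not a separator. Then gap $h$ is single. Also $B_{h+1}=\theta_{h+1}+O(\eps)$, by the first case of this step or, if $h+1=n-1$, by the end rule. Hence
\[
1/x_h=1+\eta_h\theta_{h+1}+O(\eps).
\]
The start of a run is treated by reversal. No truncation occurs in any of these cases.

Together with~\eqref{eq:A0}, these formulas give $A_{g-1},B_h\le1+O(\eps)$ for every run $\{g,\dots,h\}$. By the choice of the nodes, they also give (ii). For an inner triple they show that both $(1+\eta_{j-1})A_{j-2}$ and $(1+\eta_{j+1})B_{j+1}$ equal $1+O(\eps)$. For a triple at an end, the relation in (iii) follows from (ii) and~\eqref{eq:A0}. Note that (ii) and Lemma~\ref{lem:eta} imply
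\begin{equation}\label{eq:half}
\eta_gA_{g-1},\ \eta_hB_h\le\tfrac12+O(\eps)\qquad\text{for every active run }\{g,\dots,h\}.
\end{equation}

\emph{Step 3: Single gaps, including those inside pairs.} In a single gap $i$, put $\sigma=\eta_{i+1}A_{i-1}$ and $\hat\sigma=\eta_iB_{i+1}$. Both are at most $1+O(\eps)$ by Step~2, so~\eqref{eq:single} is not truncated. For an inner pair, $\sigma\hat\sigma\le\frac14+O(\eps)$ by~\eqref{eq:half}. In every other single gap, $\sigma\hat\sigma=O(\eps)$. Therefore
\[
z_i=\frac{\hat\sigma+\sigma\hat\sigma}{1+\hat\sigma}+O(\eps)\le\frac58+O(\eps),
\]
and the same bound holds for $y_i$.

\emph{Step 4: Triples.} At the middle $j$ of a triple, $z_j=\hat\sigma\hat X$ with $\hat\sigma=\eta_jB_{j+1}$. Here $\hat\sigma\le1+O(\eps)$, and $\alpha\hat\sigma\le\frac12+O(\eps)$ by~\eqref{eq:half}. Since $F=\hat F=1$, the fixed point satisfies $\hat X\le\max\{\frac1{100},(1-z_j)_++\alpha+O(\eps)\}$. Thus
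\[
z_j\le\max\bigl\{\tfrac1{50},\,(1-z_j)_++\tfrac12+O(\eps)\bigr\},
\]
which forces $z_j\le\frac34+O(\eps)$. By reversal, $y_{j-1}\le\frac34+O(\eps)$. So the four factors in~\eqref{eq:f} are positive, and $\frac1{17}\le f,\hat f\le1+O(\eps)$. The right sides of~\eqref{eq:block} then lie in $[\frac1{17},3]$, and there is no truncation.

We have shown that $y_i,z_i\le\frac45$, except possibly for $z_{j-1}$ and $y_j$ at a center $j$. For these use~\eqref{eq:blockraw}, where $f/X$ and $\hat f/\hat X$ are at least $c_0$ by Steps~2 and~4. This proves (i) and the strict inequalities in~\eqref{eq:balance}.
\end{proof}

\subsection{Verification on the Bands and Proof of Theorem~\ref{thm:positive}}

Fix the balanced data of Proposition~\ref{prop:balance}. By~\eqref{eq:yz} and the end rules,
\begin{equation}\label{eq:nusmall}
\nu_i=O(\eps)\quad\text{unless $i$ and $i+1$ lie in an active run.}
\end{equation}

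\begin{lemma}[End of an active run]\label{lem:end}
If an active run ends at $h$ and $\nu_{h-1}>c_0$, then $1-x_h\ge\nu_{h-1}z_{h-1}+c_0/100$.
\end{lemma}

\begin{proof}
By~\eqref{eq:yz}, $\nu_{h-1}z_{h-1}=(\eta_{h-1}A_{h-2}z_{h-1})\,\eta_hB_h$. For a pair, the first factor is at most $\frac12+O(\eps)$ by~\eqref{eq:half}. For a triple with middle $j=h-1$, equations~\eqref{eq:f} and~\eqref{eq:block} give
\[
A_{j-1}\le X=f+\gamma\hat f\le2-z_j+O(\eps).
\]
The first factor is then at most $z_j(2-z_j)+O(\eps)\le\frac{15}{16}+O(\eps)$.

In both cases $\eta_{h-1}A_{h-2}\le3$, so $\nu_{h-1}>c_0$ implies $\eta_hB_h\ge c_0/3$. Hence $\nu_{h-1}z_{h-1}\le\eta_hB_h-c_0/48+O(\eps)$. Finally, $\eta_hB_h\le\eta_hx_h\le1-x_h+O(\eps)$ by Proposition~\ref{prop:balance}(ii).
\end{proof}

\begin{lemma}[Interior bands]\label{lem:interior}
For $1\le i\le n-2$, either $\Lambda_i(w_i)\le1$ or condition (b) of Lemma~\ref{lem:criterion} holds.
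\end{lemma}

\begin{proof}
We know that $\Lambda_1(w_1)\le1$. If $i\ge2$ and $\nu_{i-1}\le c_0$, then $\Lambda_i(w_i)\le1$ by~\eqref{eq:regular} and Proposition~\ref{prop:balance}(i). So assume $\nu_{i-1}>c_0$. By~\eqref{eq:nusmall}, $i$ is the end of an active run or the middle of a triple.

\emph{Case 1: $i$ is the end of an active run.} Then $i+1\in W$, so $y_i=O(\eps)$. Since $q_{i-1},t_{i-1}<t_i$, we get $\Lambda_i(w_i)=1+O(\eps)$. By~\eqref{eq:balance} and~\eqref{eq:far}, $\Gamma_i(w_i)=x_i+O(\eps)$. Lemma~\ref{lem:end} now gives (b).

\emph{Case 2: $i=j$ is the middle of a triple.} Put $\sigma=\eta_jA_{j-2}$ and $\hat\sigma=\eta_jB_{j+1}$. Then
\[
y_{j-1}=\sigma X,\qquad z_{j-1}=\gamma\hat X/X,\qquad z_j=\hat\sigma\hat X .
\]
By Proposition~\ref{prop:balance}(iii), Lemma~\ref{lem:eta} and $\gamma\le\eta_{j-1}$,
\[
\frac{\nu_{j-1}}{z_j}=\frac{\gamma\sigma}{\hat\sigma}=(1+O(\eps))\,\frac{\gamma(1+\eta_{j+1})}{1+\eta_{j-1}}\le1+O(\eps).
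\]
As $j+1$ is not a center, $1-\Gamma_j(w_j)=z_j+O(\eps)$. Using Proposition~\ref{prop:balance}(i), we obtain
\[
1-\Gamma_j(w_j)-\nu_{j-1}z_{j-1}\ge\nu_{j-1}(1-z_{j-1})-O(\eps)\ge c_0^2(1-\rho)-O(\eps).
\]
So (b) holds unless $1-\rho=O(\eps)$.

Suppose that $1-\rho=O(\eps)$. Since $\rho=\alpha\gamma$, $\alpha\le\eta_{j+1}$ and $\gamma\le\eta_{j-1}$, Lemma~\ref{lem:eta} shows that $\alpha$, $\gamma$ and $\eta_{j\pm1}$ all equal $1+O(\eps)$. By~\eqref{eq:f}, both $f$ and $\hat f$ equal $(1-y_{j-1})(1-z_j)+O(\eps)$. By~\eqref{eq:block}, both $X$ and $\hat X$ equal $2f+O(\eps)$. By Proposition~\ref{prop:balance}(ii) and (iii), $\sigma=\hat\sigma+O(\eps)\le\frac12+O(\eps)$. It follows that
\[
z_j=y_{j-1}+O(\eps),\qquad y_{j-1}\le(1-y_{j-1})^2+O(\eps).
\]
Hence $\nu_{j-1}<y_{j-1}\le\frac25$. On the other hand,~\eqref{eq:blockraw} gives $(1-z_{j-1})/(1-\rho)=f/X=\frac12+O(\eps)$. So $\Lambda_j(w_j)\le1$ by~\eqref{eq:regular}.
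\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
Take $\eps=\eps_0$ small enough for the finitely many absolute estimates above. Let $b$ be the polynomial of degree $n$ given by Proposition~\ref{prop:balance}. By Lemma~\ref{lem:interior} and its reversal, each band $1\le i\le n-2$ satisfies one of the conditions (a), (b), (c) of Lemma~\ref{lem:criterion}.

On band $0$ we have $A_0\le1$ and $y_1\le\frac45$. If $\nu_1\le c_0$, the first alternative in~\eqref{eq:band0} holds. Otherwise an active run starts at $1$, by~\eqref{eq:nusmall}, and the reversal of Lemma~\ref{lem:end} gives the second alternative. Band $n-1$ follows by reversal.

Thus $\pair_{a,b}(t)>0$ for all $a\in\bx$ and $t\ge0$, and $b$ is a common SPR numerator.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For $n\ge9$, exactly three arbitrary exceptions can be allowed in the wide-interval hypothesis of~\cite{XuHigh}, provided the threshold may be changed to another absolute constant. For $n\ge13$, three is also the largest spacing of a residue class of wide intervals that guarantees synthesis. More generally, among index sets that meet every four consecutive interior indices, the quadruples $Q_k$ are the only obstruction.

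Two points remain open. First, we have not computed $\eps_0$, so Theorem~\ref{thm:positive} does not recover the numerical threshold $10^{-5}$ of~\cite{XuHigh}. Second, we have not decided the sets that satisfy (H1) but not (H2). If (H1) alone were enough, the interior indices congruent to $0$ or $2$ modulo $8$ would form a sufficient set, and the lower bound in Corollary~\ref{cor:sharp}(iv) would be sharp up to an additive constant.

\end{document}
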